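# Learning topics from rare catchwords in documents of logarithmic length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a topic model, each document is sampled from a convex combination of $k$ unknown distributions on $d$ words. Bansal, Bhattacharyya and Kannan recovered these distributions in $l_1$ distance using catchwords and a fraction $\eta$ of $(1-\delta)$-pure documents per topic. Their theorem also needs a dominant topic in every document, a shape condition on word counts, and catchwords that are individually frequent.

We remove all three requirements. If the catchwords of each topic have constant total mass, then for constant $\delta$ every topic can be learned to $l_1$ error $O(\delta)$ in polynomial time, from $d\log d\cdot\mathrm{poly}(1/\eta)$ documents of only $O(\log(1/\eta))$ words. Each catchword may have probability $O(1/d)$, and the topics may be linearly dependent. For general $\delta$, documents of length $\Theta(\log(1/\eta)/\sqrt\delta)$ are necessary and sufficient. When each topic does have a frequent catchword, we attain in polynomial time the optimal number $\Theta\big(\eta^{-1}(d/(m\delta^2)+\log k)\big)$ of documents of length $m$.

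## 1 Introduction

A topic is a probability distribution on a vocabulary. A topic model explains a corpus by a small number of topics, which each document mixes in its own proportions. Provable recovery of the topics needs assumptions. The best known one is that each topic has an *anchor word*, which no other topic uses [1].

Bansal, Bhattacharyya and Kannan [3] proposed the weaker notion of a *catchword*, a word that is more likely by a constant factor in one topic than in each of the others. Their motivation was that a theme is marked by a group of words that are frequent collectively. However, their algorithm TSVD thresholds the count of each word separately. Its analysis therefore requires every catchword to appear many times in a single document on its topic. We show that collective frequency is enough.

**Our Contributions:** We keep two assumptions of [3]. The catchwords of each topic have total mass at least $p_0$, and each topic has weight at least $1-\delta$ in a fraction $\eta$ of the documents. We obtain $l_1$ error $O(\delta)$ for every topic, with the following guarantees.

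- For each fixed $p_0$, the algorithm runs in polynomial time at every document length permitted in [3], however rare the individual catchwords are. The number of documents is nearly linear in $d$.
- Documents of length $O(\log(1/\eta)/\sqrt\delta)$ already suffice, at a cost exponential in that length. The length is optimal. For small $p_0$, so is the order of the exponent.
- If each topic has one frequent catchword, as it does under the hypotheses of [3], the sample size is optimal up to a constant. The term proportional to $d$ in the bound of [3] is divided by $m$, and the other terms, such as $k^6m^2/w_0$, give way to $\eta^{-1}\log k$.

**Problem Definition:** The topics are the columns $M_1,\dots,M_k$ of a $d\times k$ column-stochastic matrix $M$, with $k\ge2$. There are $s$ independent documents. For each, a weight vector $W$ is drawn from an unknown distribution on the simplex. Then $m$ words $x_1,\dots,x_m$ are drawn independently from $P=MW$. If only word counts are given, we order the words at random. The *error* of an estimate $\hat M$ is $\max_l\|\hat M_l-M_l\|_1$, under the best ordering of its columns.

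We write $y(S)=\sum_{i\in S}y_i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|f\|_{L^2}^2=E\|f(P)\|^2$. The letters $C,c$ denote positive absolute constants. Running times count arithmetic operations and symmetric eigendecompositions.

## 2 Previous Results

Our starting point is the following theorem. The star hides logarithmic factors.

**Theorem 2.1** ([3]). *Let $\beta+\rho\le(1-\delta)\alpha$, $\alpha+2\delta\le1/2$ and $\delta\le0.08$. Assume:*

1. *Every document has one weight at least $\alpha$ and all others at most $\beta$.*
2. *Each topic is dominant with probability at least $w_0$, and has weight at least $1-\delta$ in a fraction $\varepsilon_0w_0$ of the documents.*
3. *Each topic $l$ has a set $S_l$ with $M_l(S_l)\ge p_0$ and $M_{il'}\le\rho M_{il}$ for $i\in S_l$, $l'\ne l$.*
4. *Every $i\in S_l$ satisfies $m\delta^2\alpha M_{il}\ge8\ln(20/(\varepsilon'w_0))$, for a specified $\varepsilon'\le\varepsilon_0/(640m)$.*
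5. *Given the dominant topic, the distribution of each word count has no local minimum.*

*Then with high probability TSVD achieves $\sum_l\|\hat M_l-M_l\|_1=O(k\delta)$, provided*
$$s\in\Omega^*\left(\frac1{w_0}\left(\frac{k^6m^2}{\alpha^2p_0^2}+\frac{m^2k}{\varepsilon_0^2\delta^2\alpha p_0}+\frac d{\varepsilon_0\delta^2}\right)\right).$$

The method was extended to noisy matrix factorization in [4]. For anchor words, near-optimal $l_1$ rates are known [8, 10]. Those results need no pure documents, but they do not cover catchwords.

The closest later work views the topics as vertices of a latent polytope. The fast algorithms of [2, 5] need linearly independent topics and bound the Euclidean error. Bhattacharyya, Kannan and Kumar [7] dispense with linear independence. They require the root mean square noise in every direction to be $O(\sqrt{\eta/k})$ times the diameter of the polytope. For topics that are uniform on $k$ large disjoint blocks of equal size, this means $m=\Omega(1/\eta)$. Our requirement is logarithmic in $1/\eta$.

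Bhattacharyya and Kannan [6] showed that $O^*(dk/m)$ documents give constant $l_1$ error for LDA, with analogous bounds for other admixtures, and that this is nearly optimal. The scaling $d/m$ is therefore not new. Theirs is a sample complexity result, based on the averages of all subsets of the data of a given size. With frequent catchwords we obtain polynomial time and the sharp dependence on $d,m,\eta,\delta$ and $k$.

Several of our tools come from elsewhere.

- Compressing a moment tensor one factor at a time is due to Liu and Li [13], and was generalized by Diakonikolas and Kane [9]. Their tensors come from finite mixtures and have low rank. Ours need not, and Lemma A.3 supplies a substitute for low rank.
- Optimizing over squared polynomial densities through an eigenvalue problem is due to Lasserre [12].
- Our use of Chebyshev polynomials follows the analysis of the Lanczos method in [11].
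- Averaging the highest-scoring documents appears in [3, 5], and pruning a list of candidates appears in [7].
- Moment matching was used to bound document length from below in [14].

## 3 Learning Topics from Catchwords and Nearly Pure Documents

### 3.1 Assumptions: Catchwords and near purity

A word $i$ is a *catchword* of topic $l$ if $M_{il}>0$ and $M_{il'}\le M_{il}/2$ for all $l'\neq l$. Let $S_l$ be the set of these words.

**Catchwords Assumption:** $M_l(S_l)\ge p_0$ for every $l$.

**Near Purity Assumption:** $\Pr[W_l\ge1-\delta]\ge\eta$ for every $l$, where $\delta<1/2$.

These $k$ events are disjoint, so $2\le k\le1/\eta$. Nothing else is assumed about $W$. The matrix $M$ may be singular: the four cyclic shifts of $(\frac12,\frac14,0,\frac14)$ all have catchwords, yet $M_1+M_3=M_2+M_4$.

The hypotheses of Theorem 2.1 give both assumptions with $\eta=\varepsilon_0w_0$, because $\rho\le\alpha\le1/2$. They also give $m\delta^2M_{il}\ge16\ln(m/\eta)$ for the catchwords listed there.

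### 3.2 The ESVD Algorithm

Reweight the distribution of $P$ by a square $g(P)^2$. The new mean is still a convex combination of topics. If its coordinate at a catchword of topic $l$ is close to $M_{il}$, then it is close to $M_l$. So for each word we choose $g$ to maximize that coordinate, which is an eigenvalue problem. A polynomial in $P(S_l)$ of degree $t\approx\log(1/\eta)/\sqrt\delta$ is a good choice of $g$. But $S_l$ is unknown, and the space of all polynomials of degree $t$ is too large to search.

To shrink this space, consider the *envelope*
$$\lambda_i=\max_lM_{il}.$$
The vector $(P_i/\sqrt{\lambda_i})_i$ always has norm at most $1$. In these coordinates the functional $P\mapsto P(S_l)$ also has norm at most $1$, since $\lambda(S_l)=M_l(S_l)$. Both bounds survive tensor powers. The second moment matrix of each power thus has trace at most $1$, and only a few of its eigenvalues matter.

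The envelope is unknown too, but a lower estimate can replace it. The numbers $\nu_i=E[P_i^2]/E[P_i]$ satisfy $\nu_i\le\lambda_i$ and $E\sum_iP_i^2/\nu_i=1$. Our algorithm, Envelope SVD (ESVD), recomputes a weighted version of $\nu$ at each degree.

### 3.3 Topic recovery using Envelope SVD

The algorithm is given $k,\delta,\eta,p_0$ and a failure probability $\kappa\in(0,1/2)$. It has three variants, (a), (b) and (c), matching the cases of Theorem 3.1. Put $\varepsilon=\delta$ in (a), and $\varepsilon=10^{-4}$ in (b) and (c). Define
$$t=\left\lceil\frac{\ln(4/\eta)}{\sqrt\varepsilon}\right\rceil,\qquad R=\left(\frac{72}{p_0}\right)^t,\qquad L=\frac4\eta,$$
$$\theta=\frac1{dR^4},\qquad\tau=R^{-3},\qquad N=R^7,\qquad B=R^{11},\qquad\xi=R^{-45}.$$
The symbol $\hat E$ denotes the moment estimates of Lemma A.2. Each estimation uses fresh documents. For a batch of $n$ documents, put $n_0=\lceil\eta n/2\rceil$.

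**Envelope SVD (ESVD)**

1. **Vocabulary.** Let $h_i$ be the frequency of word $i$ among the first words of a batch. Put $V=\{i:h_i\ge\theta\}$.

2. **Features.** We build vector-valued functions $F_r$ of the first $r$ words, starting from $F_0=1$. Write
$$f_r=E[F_r\mid P],\qquad G_r=E[F_rF_r^T\mid P],\qquad\Gamma_r=\|f_r\|^2\oplus(G_r\otimes G_r),$$
where $\oplus$ forms a block-diagonal matrix. For $r=1,\dots,t$:

   (i) **Envelope.** For $i\in V$, let $\nu_i$ be the first of $h_i,2h_i,4h_i,\dots$ for which $\nu_i\ge Lh_i$ or
   $$\hat E[\Gamma_{r-1}P_i^2]\preceq\nu_i\hat E[\Gamma_{r-1}P_i]+h_i^2I.$$

   (ii) **SVD.** Let $\hat\Sigma$ have blocks $\hat E[f_{r-1}f_{r-1}^TP_iP_{i'}]/\sqrt{\nu_i\nu_{i'}}$, for $i,i'\in V$. Let the columns of $U$ be its orthonormal eigenvectors with eigenvalue at least $\tau^2$. Abort if there are more than $N$.

   (iii) **Truncation.** Put $\Psi=F_{r-1}\otimes e_{x_r}/\sqrt{\nu_{x_r}}$ if $x_r\in V$, and $\Psi=0$ otherwise. Define $F_r=U^T\Psi\cdot\mathbf 1\{\|U^T\Psi\|\le B\}$.

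3. **Candidates.** Stack $f_0,\dots,f_t$ into a vector $\varphi$. Put $\hat Q=\hat E[\varphi\varphi^T]$ and $\hat Q_i=\hat E[\varphi\varphi^TP_i]$. For a unit vector $v$, define $z(v)\in\mathbb R^V$ by
$$z(v)_i=\frac{v^T\hat Q_iv}{v^T(\hat Q+\tau I)v}.$$
For each $i\in V$, find $v$ maximizing $z(v)_i$, and add $z(v)$ to a list $\mathcal X$.

4. **Prune.** Put $\hat\lambda_i=\max_{z\in\mathcal X}z_i$, and measure distances by $\max_{i\in V}|z_i-z_i'|/\hat\lambda_i$. Let $\mathcal X_i=\{z\in\mathcal X:z_i\ge(1-12\varepsilon)\hat\lambda_i\}$. Take the union of those $\mathcal X_i$ whose diameter is at most $100\varepsilon$. From it choose a maximal $\frac14$-separated subset $y^1,y^2,\dots$. Variant (a) returns these vectors, padded with zeros.

5. **Refine.** Put $J_l=\{i\in V:y_i^{l'}\le0.6\,y_i^l\text{ for all }l'\ne l\}$. In a fresh batch, select the $n_0$ documents with the most words from $J_l$ among their first $\lfloor m/2\rfloor$ words. Return the empirical distribution of their remaining words as $\hat M_l$.

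Variant (c) replaces Steps 1–3 by a simpler step.

**Step 1′.** For each word $i$, let $z^{(i)}$ be the empirical word distribution of the $n_0$ documents in a batch that contain $i$ most often. Put $\mu=\ln(m/\eta)/(m\delta^2)$ and $V=\{i:z^{(i)}_i\ge\mu/2\}$. Let $\mathcal X$ consist of the vectors $z^{(i)}$, $i\in V$, restricted to $V$.

**Theorem 3.1 (Main Theorem).** *Under the Catchwords and Near Purity assumptions, one can find $\hat M$ with*
$$\max_l\|\hat M_l-M_l\|_1=O(\delta),$$
*up to the order of the columns, with probability at least $1-\kappa$ and in time $\mathrm{poly}(s,m,d)$, in each of the following cases. All constants are absolute.*

*(a) Shortest documents:*
$$m\ge\frac{C\ln(1/\eta)}{\sqrt\delta},\qquad s\ge d\ln\frac d\kappa\cdot\left(\frac2{p_0}\right)^{C\ln(1/\eta)/\sqrt\delta}.$$

*(b) Collectively frequent catchwords:*
$$m\delta^2p_0\ge\ln\frac1\eta,\qquad s\ge d\ln\frac d\kappa\cdot\left(\frac1\eta\right)^{C\ln(2/p_0)}.$$

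*(c) One frequent catchword: each topic $l$ has a catchword $i$ with $m\delta^2M_{il}\ge\ln(m/\eta)$, and*
$$s\ge\frac C\eta\left(\frac d{m\delta^2}+\ln\frac k\kappa\right).$$

Every model covered by Theorem 2.1 falls under case (c). It was argued informally in [3] that $d/(\eta\delta^2)$ documents are needed. That calculation omits the factor $1/m$ in the variance of a word frequency.

Case (b) puts the frequency requirement on the set $S_l$ as a whole. Case (a) removes it, and its cost is polynomial whenever $p_0$ and $\delta$ are fixed.

Appendix A lists the lemmas and derives the theorem from them. Appendix B contains the proofs. Most of the work is in showing that the $F_r$ have small dimension and bounded values, and still represent every power $P(S_l)^r$.

## 4 Lower Bounds

Both bounds hold for estimators of unlimited running time. They use models in which Near Purity holds with $\delta=0$, and hence with every $\delta$.

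**Theorem 4.1.** *Let $0<\gamma\le1/100$, $\eta\le1/8$ and $p_0\le1/2$. Put $u=\lfloor\ln(1/(2\eta))/(8\sqrt\gamma)\rfloor$. Suppose an estimator has error at most $\gamma$ with probability $2/3$ on every model with $k=4$ and $d=5$ that satisfies our assumptions with $\delta=0$. Then*
$$m\ge u+1\qquad\text{and}\qquad s\ge\frac13\left(\frac{u+1}{e\,m\,p_0}\right)^{u+1}.$$

Taking $\gamma=\Theta(\delta)$ shows that the length in Theorem 3.1(a) is optimal for small $\delta$. Moreover, if $m\le K(u+1)$ and $p_0\le(eK)^{-2}$, then $s\ge p_0^{-(u+1)/2}/3$. So at this length the exponent in (a) has the right order when $p_0$ is small.

**Theorem 4.2.** *Let $0<\gamma\le1/100$, $\eta\le1/k$ and $d\ge2k+64$. Consider the models in which all documents are pure, every topic has probability at least $\eta$, and every topic has a catchword of probability at least $1/4$. Error at most $\gamma$ with probability $2/3$ on this class requires*
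$$s\ge\frac c\eta\left(\frac d{m\gamma^2}+\ln k\right).$$
*The first term is needed even for $\sum_l\|\hat M_l-M_l\|_1\le k\gamma$.*

These models fall under Theorem 3.1(c) once $m\delta^2\ge4\ln(m/\eta)$. For constant $\kappa$ and $\gamma=\Theta(\delta)$, the two bounds then match.

## Conclusion

Catchwords and a small supply of nearly pure documents suffice for efficient topic recovery from short documents. Our results are theoretical: the constants are large, and we report no experiments. The degree of the polynomial in Theorem 3.1(b) grows like $\log(2/p_0)$. Theorem 4.1 forces such growth for the shortest documents. We do not know whether it can be avoided at the length used in (b).

## Appendix A: Line of Proof

We assume $\delta\le\delta_0$, for a small absolute constant $\delta_0\le10^{-4}$. For larger $\delta$, any stochastic matrix has error at most $2=O(\delta)$. Thus $\delta\le\varepsilon\le10^{-4}$. We freely use the bound $R\ge\max(L,1/\varepsilon,2/p_0,100t)$.

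### A.1 General Facts

Put $\|y\|_\lambda=\max_{i\in V}|y_i|/\lambda_i$. Let $w\ge0$ with $\sum_lw_l\le1$. Separating the term $w_lM_l$ from the rest of $Mw$ gives
$$\|Mw-M_l\|_\lambda\le1-w_l,\qquad\|Mw-M_l\|_1\le2(1-w_l).\tag{1}$$
For $i\in S_l$ we have $(Mw)_i\le\lambda_i(1+w_l)/2$, that is,
$$1-w_l\le2\big(1-(Mw)_i/\lambda_i\big).\tag{2}$$

**Lemma A.1.** *With $C\ln(d/\kappa)/\theta$ documents in Step 1, the following holds with probability at least $1-\kappa/4$:*
$$EP_i\le2h_i\ \text{ and }\ h_i/2\le\lambda_i\le Lh_i\quad(i\in V),\qquad\lambda([d]\setminus V)\le\min(\varepsilon,p_0/2).\tag{3}$$

Call a symmetric matrix function $\Gamma(P)$ *observable* if it has at most $2N^2$ rows and each entry equals $E[g\mid P]$ for a known function $g$ of the first $2t$ words with $|g|\le B^4$. The matrices $\Gamma_r$, $f_rf_r^T$ and $\varphi\varphi^T$ are observable. To see this, evaluate the features on two disjoint blocks of words, which are independent given $P$, and multiply.

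**Lemma A.2.** *Assume (3) and $m\ge2t+2$, and let $\Gamma$ be observable. From $d\ln(d/\kappa)R^{O(1)}$ documents one can compute symmetric estimates such that, with probability at least $1-\kappa/(12t)$,*
$$\|\hat E\Gamma-E\Gamma\|\le\xi,\qquad\|\hat E[\Gamma P_i]-E[\Gamma P_i]\|\le\xi h_i\quad(i\in V),$$
*and the matrix with blocks $(\hat E[\Gamma P_iP_{i'}]-E[\Gamma P_iP_{i'}])/\sqrt{h_ih_{i'}}$, $i,i'\in V$, has nuclear norm at most $\xi$.*

We call a run of Steps 1–3 *accurate* if (3) holds and all its calls to Lemma A.2 succeed. There are at most $2t+1$ calls, each on fresh documents. So a run is accurate with probability at least $1-\kappa/2$.

### A.2 Properties of the Features

**Lemma A.3 (Compression).** *An accurate run does not abort. For every $S\subseteq V$ with $\lambda(S)\le1$ and every $0\le r\le t$, there is a vector $a_r$ with*
$$\|a_r\|\le2^r,\qquad\|a_r\cdot f_r-P(S)^r\|_{L^2}\le6\cdot2^r\tau.$$

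Call the pair $(V,\mathcal X)$ *good* if the following hold.

- The envelope is positive on $V$, and $V$ meets every $S_l$.
- Each $z\in\mathcal X$ has a *witness* $w\ge0$, with $\sum_lw_l\le1$ and $\|z-Mw\|_\lambda\le\varepsilon$.
- For each $l$, some $z\in\mathcal X$ has a witness with $w_l\ge1-10\varepsilon$.

**Lemma A.4.** *An accurate run produces a good pair. Its witnesses can be chosen so that also $\sum_{i\in V}|z_i-(Mw)_i|\le\varepsilon$.*

**Lemma A.5.** *In case (c), run Step 1′ on $n\ge C\ln(k/\kappa)/\eta$ documents. With probability at least $1-\kappa/2$ it produces a good pair, and $V$ contains every $i\in S_l$ with $M_{il}\ge\mu$.*

### A.3 Identifying the Topics

**Lemma A.6.** *On a good pair, Step 4 returns exactly $k$ vectors. After reordering, $\|y^l-M_l\|_\lambda\le112\varepsilon$ for all $l$.*

**Lemma A.7.** *Suppose that $\|y^l-M_l\|_\lambda\le1/50$ and $m\delta^2M_l(S_l\cap V)\ge\frac12\ln(1/\eta)$ for all $l$. With $n\ge\frac C\eta\big(\frac d{m\delta^2}+\ln\frac k\kappa\big)$ documents, Step 5 has error at most $152\delta$ with probability at least $1-\kappa/2$.*

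**Proof of Theorem 3.1.** In cases (a) and (b), the hypotheses give $m\ge2t+2$. Steps 1–3 use $d\ln(d/\kappa)R^{O(1)}$ documents, which is within the stated bounds.

In case (a), apply Lemmas A.4 and A.6. The witness $w$ of $y^l$ satisfies $\|Mw-M_l\|_\lambda\le113\varepsilon$, so $1-w_l\le226\varepsilon$ by (2). By (1), Lemma A.4 and (3), the $l_1$ error is at most $452\varepsilon+\varepsilon+\varepsilon=454\delta$.

In case (b), (3) gives $M_l(S_l\cap V)\ge p_0/2$, so Lemmas A.4, A.6 and A.7 apply in turn. Since $m\delta^2\ge\ln2$, the batch for Step 5 fits within the stated sample size.

In case (c), apply Lemmas A.5, A.6 and A.7.

Step 3 is a generalized eigenvalue problem, and all matrices in Steps 2 and 3 have at most $dR^{O(1)}$ rows. Each $F_r$ is evaluated with $r$ matrix-vector products. The other steps only count, sort and compare. The running time is therefore polynomial in $s,m,d$. ∎

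## Appendix B: Proofs of Correctness

We use three standard inequalities.

*Chernoff.* If $X$ is a sum of independent $[0,1]$ variables, $EX\le a$ and $0<\sigma\le1$, then $\Pr[|X-EX|\ge\sigma a]\le2e^{-\sigma^2a/3}$.

*Bernstein* [15]. Let $X_j$ be independent centered $d\times d$ matrices with $\|X_j\|\le b$. If $\sum EX_jX_j^T$ and $\sum EX_j^TX_j$ have norm at most $v$, then $\Pr[\|\sum X_j\|\ge x]\le2d\exp(-x^2/(2v+2bx/3))$.

*Bounded differences.* If $X$ is a function of $n$ independent variables, and changing one of them changes $X$ by at most $b$, then $\Pr[X\ge EX+x]\le\exp(-2x^2/(nb^2))$.

### B.1 Estimating Moments

**Proof of Lemma A.1.** By Chernoff, $|h_i-EP_i|\le\frac13\max(EP_i,\theta)$ for all $i$, with the required probability. Hence $h_i$ and $EP_i$ are within a factor $2$ of each other on $V$, and $EP_i\le2\theta$ off $V$. Near Purity gives $\eta\lambda_i/2\le EP_i\le\lambda_i$. The claims on $V$ follow. Off $V$, the total envelope is at most $dL\theta\le R^{-3}$. ∎

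**Proof of Lemma A.2.** First take a scalar function $g$ with $|g|\le1$, and let $x,x'$ be words $2t+1$ and $2t+2$. Put $Y=g\,e_xe_{x'}^T/\sqrt{h_xh_{x'}}$, or $Y=0$ if either word is outside $V$. Then $\|Y\|\le1/\theta$. By (3), both $EYY^T$ and $EY^TY$ are at most $(2/\theta)I$.

Let $\sigma,\kappa'\in(0,1)$. By Bernstein, the average of $C\ln(d/\kappa')/(\theta\sigma^2)$ copies of $Y$ is within $\sigma$ of $EY$ in spectral norm, with probability at least $1-\kappa'/2$.

The matrix $EY$ has entries $E[gP_iP_{i'}]/\sqrt{h_ih_{i'}}$. It is symmetric, and it has rank at most $k$ because $P=MW$. Symmetrize the average and take its best rank-$k$ approximation. The error now has spectral norm at most $2\sigma$ and rank at most $2k$, hence nuclear norm at most $4k\sigma$.

The variable $g\mathbf 1\{x=i\}$ has mean $E[gP_i]$ and variance at most $2h_i$. By scalar Bernstein, the same sample estimates all these means to within $\sigma h_i$, and $Eg$ to within $\sigma$, with probability at least $1-\kappa'/2$.

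Apply this to each entry of $\Gamma/B^4$ on or above the diagonal, with $\sigma=\xi/(16kN^4B^4)$ and $\kappa'=\kappa/(48tN^4)$. Summing the errors over the at most $4N^4$ entries proves the lemma. ∎

### B.2 Bounding the Dimension

**Proof of Lemma A.3.** We use induction on $r$, with the additional claim
$$\|E\Gamma_r\|\le5r+1.\tag{4}$$
For $r=0$ take $a_0=1$. Now consider round $r$, and write $f,G,\Gamma$ for $f_{r-1},G_{r-1},\Gamma_{r-1}$. Expectations are over a new document, with everything computed by the algorithm held fixed. Note that $h_i\le\nu_i\le2Lh_i$.

*The envelope estimate.* Let $Z$ be the set of $i\in V$ with $\|\hat E[\Gamma P_i^2]-E[\Gamma P_i^2]\|>h_i^2/2$. The norms of the diagonal blocks of a matrix sum to at most its nuclear norm. So Lemma A.2 gives $h(Z)\le2\xi$. Therefore, for every $P$,
$$B^2\sum_{i\in Z}P_i^2/\nu_i\le B^2L^2h(Z)\le\tau^2/4.\tag{5}$$

Fix $i\in V\setminus Z$. For $0\le\nu\le2Lh_i$, the estimate of $E[\Gamma P_i^2]-\nu E[\Gamma P_i]$ has error at most $h_i^2/2+2L\xi h_i^2\le h_i^2$. This matrix is negative semidefinite when $\nu\ge\lambda_i$, because $\Gamma\succeq0$ and $0\le P_i\le\lambda_i$. So the search in Step 2(i) stops no later than the first value that is at least $\lambda_i$. Using (3), whichever stopping condition applies, we get
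$$\nu_i\le2\lambda_i,\qquad E[\Gamma P_i^2]\preceq\nu_iE[\Gamma P_i]+2h_i^2I.\tag{6}$$
Substituting $\nu_iP_i\le(\nu_i^2+P_i^2)/2$ and rearranging gives
$$E[\Gamma P_i^2]/\nu_i^2\preceq E\Gamma+4I\preceq5rI.\tag{7}$$

*The dimension.* Let $\psi=E[\Psi\mid P]=f\otimes(P_i/\sqrt{\nu_i})_{i\in V}$ and $\Sigma=E\psi\psi^T$. By (5) and the first block of (6),
$$\operatorname{tr}\Sigma=\sum_{i\in V}E[\|f\|^2P_i^2]/\nu_i\le E\|f\|^2+2h(V)+1\le5r-1.\tag{8}$$
Since $\nu_i\ge h_i$, Lemma A.2 gives $\|\hat\Sigma-\Sigma\|\le\xi\le\tau^2/2$. Thus $U$ has at most $10t/\tau^2\le N$ columns, and the run does not abort. Also, for $\Pi=I-UU^T$,
$$\|\Pi\Sigma\Pi\|\le2\tau^2.\tag{9}$$

*The fourth moment.* Put $Y=U^T\Psi\,\mathbf 1\{x_r\notin Z\}$ and $H=E[YY^T\mid P]$. Then $H=U^T(G\otimes D)U$, where $D$ is diagonal with entries $\mathbf 1\{i\notin Z\}P_i/\nu_i$.

After a permutation of coordinates, $E[G\otimes D\otimes G\otimes D]$ is block diagonal. Its nonzero blocks are $E[(G\otimes G)P_iP_{i'}]/(\nu_i\nu_{i'})$, with $i,i'\notin Z$. Each is at most $5rI$, by (7) and the inequality $2ab\le a^2+b^2$. Hence
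$$\|E[H\otimes H]\|\le5r,\qquad E(\operatorname{tr}H)^2=\operatorname{tr}E[H\otimes H]\le5tN^2.\tag{10}$$

Let primes denote a copy that is independent given $P$. Then $E[G_r\otimes G_r]=E[F_rF_r^T\otimes F_r'F_r'^T]$. When $x_r,x_r'\notin Z$, the matrix inside is either zero or $YY^T\otimes Y'Y'^T$. The remaining event has probability at most $2EP(Z)\le8\xi$. So
$$\|E[G_r\otimes G_r]\|\le5r+8B^4\xi\le5r+1.\tag{11}$$

*The truncation error.* We have
$$U^T\psi-f_r=E\big[U^T\Psi\,\mathbf 1\{\|U^T\Psi\|>B\}\mid P\big].$$
The contribution of $x_r\notin Z$ has norm at most $E[\|Y\|^2\mid P]/B=\operatorname{tr}H/B$. By (10), its $L^2$ norm is at most $N\sqrt{5t}/B\le\tau/2$. The contribution of $x_r\in Z$ has the form $U^T\sum_{i\in Z}(P_i/\sqrt{\nu_i})\,c_i\otimes e_i$ with $\|c_i\|\le B$. By (5), its norm is at most $\tau/2$. Thus
$$\|U^T\psi-f_r\|_{L^2}\le\tau.\tag{12}$$
With (8), this gives $E\|f_r\|^2\le(\sqrt{5r-1}+\tau)^2\le5r+1$. Together with (11), it proves (4).

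*The approximation.* Put $b=a_{r-1}\otimes(\sqrt{\nu_i}\,\mathbf 1\{i\in S\})_{i\in V}$ and $a_r=U^Tb$. By (6), $\nu(S)\le2\lambda(S)+2Lh(Z)\le4$. So $\|a_r\|\le\|b\|\le2^r$. Moreover,
$$b\cdot\psi=(a_{r-1}\cdot f)P(S),\qquad b\cdot\psi-a_r\cdot f_r=(\Pi b)\cdot\psi+a_r\cdot(U^T\psi-f_r).$$
By (9) and (12), the last expression has $L^2$ norm at most $3\cdot2^r\tau$. Since $0\le P(S)\le1$, the induction hypothesis gives
$$\|a_r\cdot f_r-P(S)^r\|_{L^2}\le6\cdot2^{r-1}\tau+3\cdot2^r\tau=6\cdot2^r\tau.\qquad∎$$

### B.3 Finding Candidates

**Proof of Lemma A.4.** The first property of a good pair follows from (3).

For a unit vector $v$, put $D_v=v^T(\hat Q+\tau I)v$. Then $D_v\ge E(v\cdot\varphi)^2+\tau/2$. The vector $w=E[(v\cdot\varphi)^2W]/D_v$ is nonnegative and has sum at most $1$. Also,
$$|z(v)_i-(Mw)_i|\le2\xi h_i/\tau\le\varepsilon h_i/2\le\varepsilon\lambda_i.$$
This gives the witnesses and, since $h(V)\le1$, the $l_1$ bound.

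For the third property, fix $l$. Put $S=S_l\cap V$ and $p=M_l(S)=\lambda(S)$, so that $p_0/2\le p\le1$. Let $X=P(S)/p$. Then
$$W_l\le X\le(1+W_l)/2.$$

Let $\mathcal U_n$ be the Chebyshev polynomial of the second kind, and put $b=1-2\varepsilon$. Since $\mathcal U_{2t}$ is even, $q=\mathcal U_{2t}(\sqrt{X/b})$ is a polynomial of degree $t$ in $X$. It satisfies
$$(X/b-1)q^2=\begin{cases}-\sin^2((2t+1)\omega)&\text{if }X/b=\cos^2\omega,\\ \sinh^2((2t+1)\omega)&\text{if }X/b=\cosh^2\omega,\ \omega\ge0.\end{cases}$$
This is always at least $-1$. With probability at least $\eta$ we have $X\ge1-\varepsilon$. In that event $\sinh^2\omega\ge\varepsilon$, so $\omega\ge\sqrt\varepsilon/2$, and the value is at least $\sinh^2(\ln(4/\eta))\ge2/\eta$. Therefore $E[(X/b-1)q^2]\ge1$.

Take any $i\in S$. Since $P_i/\lambda_i\ge W_l\ge2X-1$,
$$E\big[(P_i/\lambda_i-1+4\varepsilon)\,q^2\big]\ge2b\,E[(X/b-1)q^2]\ge1.\tag{13}$$

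The recurrence $\mathcal U_{n+1}=2x\,\mathcal U_n-\mathcal U_{n-1}$ shows that the absolute values of the coefficients of $\mathcal U_n$ sum to at most $3^n$. Hence $q=\sum_{r\le t}q_rP(S)^r$, with $\sum_r|q_r|\le(9/(bp))^t\le R/2^t$.

Stack the vectors $q_ra_r$ from Lemma A.3 into a vector $v$. Then $\|v\|\le R$, $|q|\le R$ and $\|v\cdot\varphi-q\|_{L^2}\le6R\tau$. By Cauchy–Schwarz,
$$E|(v\cdot\varphi)^2-q^2|\le6R\tau(2R+6R\tau)\le18/R.$$
The factor $P_i/\lambda_i-1+4\varepsilon$ in (13) has absolute value at most $1$. Allowing also for the estimation errors, we get
$$v^T\Big(\hat Q_i/\lambda_i-(1-4\varepsilon)(\hat Q+\tau I)\Big)v\ge1-18/R-(3\xi+\tau)R^2>0.$$
So the candidate $z$ chosen for word $i$ has $z_i\ge(1-4\varepsilon)\lambda_i$. Its witness has $(Mw)_i\ge(1-5\varepsilon)\lambda_i$, and (2) gives $w_l\ge1-10\varepsilon$. ∎

**Proof of Lemma A.5.** By Chernoff, except with probability $2ke^{-c\eta n}$, every topic has weight at least $1-\delta$ in at least $n_0$ documents. Condition on weight vectors with this property.

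Call a word *heavy* if $\lambda_i\ge\mu/8$. Since $\sum_i\lambda_i\le k$, there are at most $8k/\mu$ heavy words. Pack the other words greedily into at most $8k/\mu+1$ bundles, each of $\lambda$-mass at most $\mu/4$.

We claim that two statements hold for all sets $T$ of $n_0$ documents simultaneously. The frequency in $T$ of each heavy word $i$ is within $\varepsilon\lambda_i$ of its mean. The frequency in $T$ of each bundle is less than $\mu/2$.

There are at most $(2e/\eta)^{n_0}$ sets $T$. By Chernoff, the claim fails with probability at most
$$\frac{34k}\mu\left(\frac{2e}\eta\right)^{n_0}\exp\left(-\frac{\varepsilon^2mn_0\mu}{24}\right)\le e^{-n_0}.$$
The inequality uses $k/\mu\le m/\eta$ and $m\mu=\delta^{-2}\ln(m/\eta)$, with $\delta_0$ small enough.

By the claim, $V$ contains only heavy words. The average weight vector $w$ of the documents defining $z^{(i)}$ is therefore a witness for it.

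Now let $i\in S_l$ with $M_{il}\ge\mu$. Comparing with $n_0$ nearly pure documents gives $z^{(i)}_i\ge(1-\delta-\varepsilon)\lambda_i$. Hence $i\in V$ and $(Mw)_i\ge(1-3\varepsilon)\lambda_i$. By (2), $w_l\ge1-6\varepsilon$. ∎

### B.4 Pruning and Refining

**Proof of Lemma A.6.** By (1), for each $l$ there is $z^l\in\mathcal X$ with $\|z^l-M_l\|_\lambda\le11\varepsilon$. Hence
$$(1-11\varepsilon)\lambda_i\le\hat\lambda_i\le(1+\varepsilon)\lambda_i.$$
So the distance used in Step 4 agrees with $\|\cdot\|_\lambda$ to within a factor $1.01$.

For any $i\in V$, choose $l$ with $M_{il}=\lambda_i$. Then $z^l\in\mathcal X_i$, because $1-11\varepsilon\ge(1-12\varepsilon)(1+\varepsilon)$. Consequently, each point of a retained set $\mathcal X_i$ is within $101\varepsilon+11\varepsilon=112\varepsilon$ of some topic in $\|\cdot\|_\lambda$.

Next let $i\in S_l\cap V$ and $z\in\mathcal X_i$, with witness $w$. Then $(Mw)_i\ge(1-24\varepsilon)\lambda_i$. By (2) and (1), $\|z-M_l\|_\lambda\le49\varepsilon$. So $\mathcal X_i$ has diameter at most $100\varepsilon$ and is retained. Thus every topic has a retained point near it.

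Distinct topics are at least $1/2$ apart in $\|\cdot\|_\lambda$, since $V$ contains a catchword of each. In the distance of Step 4, retained points near the same topic are therefore less than $1/4$ apart, and those near different topics are more than $1/4$ apart. A maximal separated subset has exactly one point per topic. ∎

**Proof of Lemma A.7.** Fix $l$. If $i\in S_l\cap V$, then $y^l_i\ge0.98\lambda_i$ and $y_i^{l'}\le0.52\lambda_i$ for $l'\ne l$. So $i\in J_l$. Conversely, if $i\in J_l$, then $M_{il'}\le(0.6\cdot1.02+0.02)\lambda_i<\frac23\lambda_i$ for all $l'\ne l$. This forces $\lambda_i=M_{il}$. With $p=M_l(J_l)$, we obtain
$$pW_l\le P(J_l)\le p\big(1-(1-W_l)/3\big),\qquad m\delta^2p\ge\tfrac12\ln(1/\eta).\tag{14}$$

Except with probability $2e^{-c\eta n}$, the batch has $n_0$ documents with $W_l\ge1-\delta$. Condition on the weight vectors. Put $m'=\lfloor m/2\rfloor\ge m/3$ and $\sigma=12\delta$. Then
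$$m'p\sigma^2\ge24\ln(1/\eta)\ge6\ln(2e/\eta).$$
By Chernoff and a union bound, with probability at least $1-2e^{-n_0}$, every set of $n_0$ documents has a first-half count of $J_l$ within $\sigma m'pn_0$ of its mean.

Compare the selected documents with the nearly pure ones. The average of $P(J_l)$ over the selected documents is at least $p(1-\delta-2\sigma)$. By (14), their average weight vector $w$ has $1-w_l\le75\delta$. By (1), $\|Mw-M_l\|_1\le150\delta$.

Now condition on the first halves as well. The vector $\hat M_l$ is the empirical distribution of $n_1\ge\eta nm/4$ independent words, and its mean is $Mw$. Therefore
$$E\|\hat M_l-Mw\|_1\le\sum_i\sqrt{(Mw)_i/n_1}\le\sqrt{d/n_1}\le\delta.$$
By bounded differences, the norm exceeds $2\delta$ with probability at most $e^{-\delta^2n_1/2}$. This is at most $e^{-c\eta n}$, since (14) gives $m\delta^2\ge1/3$. A union bound over $l$ finishes the proof. ∎

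### B.5 Proving the Lower Bounds

**Proof of Theorem 4.1.** Write $p=p_0$, $a=2\gamma$ and $b=1-6a$. For a distribution $y$ on three points and $z\in[0,1]$, define a distribution on five words by
$$P(y,z)=\big((1-p)y,\ pz,\ p(1-z)\big).$$

*The topics.* Let $y^\pm=(\frac13\pm a,\frac13\mp a,\frac13)$. We build two models, called $+$ and $-$. Both have the topics $P(e_l,0)$ for $l=1,2,3$. Their fourth topics are $P(y^+,1)$ and $P(y^-,1)$ respectively. In both, word $l$ is a catchword of topic $l$ with probability at least $p$.

The fourth topic of model $+$ is at $l_1$ distance at least $4\gamma$ from every topic of model $-$. So no output has error at most $\gamma$ for both.

For $z\le b$, the points $P(y^+,z)$ and $P(y^-,z)$ are mixtures of the topics of either model. Indeed,
$$P(y,z)=zP(y^\pm,1)+\sum_{l\le3}(y_l-zy_l^\pm)P(e_l,0),$$
and the coefficients are nonnegative because $b\le(1-3a)/(1+3a)$.

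*Matching moments.* Let $T_u$ be the Chebyshev polynomial of the first kind. Put $z_j=b(1+\cos(j\pi/u))/2$ for $0\le j\le u$, with $z_0=b$ if $u=0$. Lagrange interpolation gives numbers $c_j$, of sign $(-1)^j$, such that $g(1)=\sum_jc_jg(z_j)$ for every polynomial $g$ of degree at most $u$. Taking $g(z)=T_u(2z/b-1)$ yields
$$\sum_j|c_j|=T_u(2/b-1)\le T_u(1+28\gamma)\le e^{8u\sqrt\gamma}\le\frac1{2\eta}.$$
Here we used $T_u(1+x)\le e^{u\sqrt{2x}}$ for $x\ge0$.

In model $+$, let $P$ have mass $\eta$ at $P(y^+,1)$. For each $j$, add mass $\eta|c_j|$ at $P(y^+,z_j)$ if $c_j<0$, and at $P(y^-,z_j)$ if $c_j>0$. The remaining mass is at least $1/2-\eta\ge3\eta$. Split it equally among the first three topics. Define model $-$ by exchanging $y^+$ and $y^-$. Both models satisfy Near Purity with $\delta=0$.

*Indistinguishability.* Fix a document with at most $u$ occurrences of words 4 and 5 in total. Its probability $g_\pm(z)$ under $P(y^\pm,z)$ is a polynomial of degree at most $u$. Its probabilities in the two models differ by
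$$\eta\Big(g_+(1)-\sum_jc_jg_+(z_j)\Big)-\eta\Big(g_-(1)-\sum_jc_jg_-(z_j)\Big)=0.$$
The total variation distance between the two document laws is thus at most $\Pr[\mathrm{Bin}(m,p)>u]$. This is zero if $m\le u$, and at most $(emp/(u+1))^{u+1}$ in general. Success with probability $2/3$ on both models requires $s$ times this distance to be at least $1/3$. ∎

**Proof of Theorem 4.2.** Put $a=50\gamma\le1/2$ and $D=\lfloor(d-k)/2\rfloor\ge32$. For $i\le k$ let $M_{il}=\frac14(\mathbf 1\{i=l\}+\frac1k)$. Then word $l$ is a catchword of topic $l$.

Arrange the other words into $D$ pairs. In topic $l$, pair $j$ gets the probabilities $(1\pm a\omega_{lj})/(2(d-k))$, where $\omega_{lj}\in\{-1,1\}$. A leftover word gets $1/(2(d-k))$. The signs of topic $k$ are fixed and the others are free. Documents are pure. Each topic $l<k$ has probability $\eta$, and topic $k$ takes the rest.

Changing one sign moves a column by $2a/(d-k)$ in $l_1$. Columns with the same label are at distance at most $1/2$. Columns with different labels are at distance $1/2$ on the first $k$ words alone. So reordering columns never reduces the summed distance between two of these matrices.

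*The first term.* Let $n=(k-1)D$. The Varshamov–Gilbert lemma [16] gives at least $2^{n/8}$ sign patterns at pairwise Hamming distance at least $n/8$. Their matrices are at summed distance at least $ka/24>2k\gamma$. An estimate with summed error at most $k\gamma$ therefore identifies the pattern.

Two columns with the same label have Kullback–Leibler divergence at most their $\chi^2$ divergence, which is at most $4a^2$. Even with the topic of each document revealed, two corpora have divergence at most $4a^2m(k-1)\eta s$. Fano's inequality gives
$$\frac23\le\frac{4a^2m(k-1)\eta s+\ln2}{(n/8)\ln2}.$$
Since $n\ge32$ and $D\ge d/6$, it follows that $s\ge cd/(m\eta\gamma^2)$.

*The second term.* Suppose $s\le\ln k/(10\eta)$, and choose the free signs uniformly at random. Let $X$ count the topics $l<k$ that have no document. Then $EX\ge(k-1)4^{-\eta s}\ge0.9$. Also $EX^2\le EX+(EX)^2$, since $1-2\eta\le(1-\eta)^2$. Hence $\Pr[X\ge1]\ge(EX)^2/EX^2>0.47$.

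Given the labelled corpus, the signs of the first unseen topic $l$ are uniform. A successful output has exactly one column within $\gamma$ of topic $l$ on the first $k$ words, and that column must be within $\gamma$ of $M_l$. The sign vectors for which this happens are within Hamming distance $(d-k)/50\le0.06D$ of each other. By bounded differences, they have total probability at most $e^{-2(0.44)^2D}<0.01$. The estimator thus fails with probability more than $1/3$, a contradiction.

Averaging the two lower bounds proves the theorem. ∎
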